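# On transversality conditions for smoothed stability in combinatorial multicriteria optimization with nonlinear criteria

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study multicriteria problems on an arbitrary finite set of solutions. Each partial criterion is a smooth function of its own random weights, with bounded values and derivatives, or is assembled from such functions by minima and ranking. The weights are independent and have bounded unimodal densities. Suppose that the number of criteria is fixed and that any two of the functions differ, in value or in gradient, by an inverse polynomial amount. We prove that the stability and quasistability radii are then at least inverse polynomial with high probability, and that the Pareto front has polynomial expected size. The bounds do not depend on the number of solutions. When errors in the computed values are admitted too, this pairwise condition is also necessary for a stability estimate of the form obtained.

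**Keywords:** sensitivity analysis, multiple criteria, nonlinear criteria, Pareto set, stability radius, smoothed analysis, isolation lemma

## 1. Introduction

The weights of a combinatorial problem are seldom known exactly, so one wants to know whether its Pareto set survives small changes in them. A problem is called stable if such changes create no efficient solution, and quasistable if they destroy none. These properties have mostly been studied for one type of criterion at a time. See Emelichev et al. (2002) and Emelichev and Podkopaev (2010) for linear criteria, Emelichev and Kuzmin (2008) for bottleneck criteria, and Emelichev et al. (2012) for minimin criteria.

Kuzmin et al. (2017) asked what regularity of *arbitrary* partial criteria guarantees stability, whatever the combinatorial structure. Their conditions compare two solutions at a time through their sensitive elements, that is, the elements whose weights affect the criterion. These conditions are qualitative. They provide some neighbourhood of the data in which the Pareto set is preserved, but give no bound on its size. Even for a quadratic criterion, the largest such neighbourhood can be exponentially small for almost all data (Proposition 2 below).

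Quantitative guarantees that hold for every feasible set come from smoothed analysis (Spielman and Teng, 2004), in which the $m$ weights of a criterion are random, with densities bounded by $\phi$. For one linear criterion, the isolation lemma separates the best solution from the second best (Mulmuley et al., 1987; Beier and Vöcking, 2006). Friedlander (2026) bounds the stability radius under Gaussian noise. For $d$ linear criteria and one arbitrary criterion, the expected number of nondominated vectors is polynomial (Beier and Vöcking, 2004; Beier et al., 2007; Röglin and Teng, 2009; Moitra and O'Donnell, 2012). For unimodal densities, Brunsch and Röglin (2015) obtain $O(m^{2d}\phi^d)$, and $O(m^{d^3+d^2+d}\phi^d)$ if a criterion may ignore some elements.

All these estimates require criteria that are linear in the random weights. This includes the polynomial objectives of Brunsch and Röglin, which are nonlinear only in the solution. For nonlinear dependence on random parameters, Cox (2020) derives almost sure uniqueness of a minimum from a condition on differences of gradients. That result is again qualitative.

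This paper gives quantitative conditions for criteria that are nonlinear in the weights. For smooth criteria with bounded values and derivatives, and independent weights with bounded unimodal densities, we prove the following.

- Unless the criterion functions of two solutions nearly touch at the given weights, agreeing both in value and in gradient, the radii are unlikely to be small (Theorem 1). No monotonicity, convexity or separability is assumed, and the number of solutions does not enter the estimate.
- If such near-tangencies are excluded everywhere, at a level $\sigma$, the expected size of the front is at most $3(300m^2\phi/\sigma^2)^d$ (Theorem 2). The order in $m$ and $\phi$ is that of the linear case and cannot be improved.
- If errors in the criterion values are admitted along with errors in the weights, the absence of near-tangencies is necessary and sufficient for a polynomial estimate of this form. In particular, such an estimate for problems with two solutions and one criterion implies one for all problems (Theorem 3).

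The first two results extend to minima of smooth functions and, with $m^3$ in place of $m^2$, to criteria that depend on the ranking of the weights. They thereby cover every criterion listed by Kuzmin et al. (2017), the power criteria being taken with weights in $[1,2]$.

The proofs move the set of weights on which a solution is nearly efficient in a direction favourable to that solution. Kuzmin et al. (2017) use a perturbation of this kind at a single point. Friedlander (2026), building on earlier joint work, translates whole optimality cones of one linear criterion. For nonlinear criteria a favourable direction need not exist, so we change the criteria as well, replacing them by their sup-convolutions (Lasry and Lions, 1986). The accompanying volume estimate is akin to Jensen's lemma in the theory of viscosity solutions (see Crandall et al., 1992). Counting on a grid in the criterion space is standard in the papers on smoothed analysis cited above. The term *transversality* is borrowed from a similar condition in fractal geometry (see Peres and Solomyak, 1996).

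## 2. Basic definitions and notation

Let $m\ge2$, $n\ge1$ and $\mathbb N_m=\{1,\dots,m\}$. The set $\mathcal X$ of feasible solutions is any nonempty finite set, typically a collection of subsets of $\mathbb N_m$. Put
$$Q=[0,1]^m,\qquad D=[-\tfrac12,\tfrac32]^m.$$
The weight matrix $A$ has rows $A_1,\dots,A_n\in Q$, and the partial criteria $f_i(x,A_i)$ are minimized over $x\in\mathcal X$. They are defined for rows in $D$, which leaves room for perturbations. We write $\|\cdot\|$ for the Chebyshev norm, $|\cdot|_2$ for the Euclidean norm, and $\mathbf e_j$ for the unit vectors.

A vector *dominates* another if it is no larger in any coordinate and smaller in some. The *Pareto set* $P^n(f,A)$ consists of the *efficient* solutions, those whose vector $f(x,A)$ is dominated by that of no other solution. Their vectors form the *Pareto front*, whose cardinality we denote by $\nu(A)$.

The *stability radius* $\rho_s(A)$ is the supremum of the numbers $\varepsilon\in[0,\frac12]$ such that $P^n(f,B)\subseteq P^n(f,A)$ whenever $\|B-A\|<\varepsilon$. The *quasistability radius* $\rho_q(A)$ is defined by the reverse inclusion.

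A random matrix or row is *$\phi$-smooth*, where $\phi\ge1$, if its entries are independent and each has a unimodal density on $[0,1]$ bounded by $\phi$. Unimodal means that the superlevel sets are intervals. For example, each entry may be uniform on its own interval of length $1/\phi$.

**Definition 1** *A* branch *is a twice continuously differentiable function $h:D\to\mathbb R$ such that $|h|\le m$ on $Q$, $\|\nabla h\|\le1$ on $D$, and the eigenvalues of the Hessian of $h$ lie in $[-1,1]$ on $D$.*

These bounds only fix the scale. Any finite family of twice continuously differentiable functions on $D$ satisfies them after division by a common constant.

Let $\operatorname{rk}(a)$ be the permutation that assigns to each $j\in\mathbb N_m$ the rank of $a_j$ in increasing order, ties being broken by index.

**Definition 2** *The criterion $f_i$ is* built on *a finite family $\mathcal H_i$ of branches if there are nonempty sets $\mathcal H_i(x,\pi)\subseteq\mathcal H_i$, one for each solution $x$ and permutation $\pi$, such that*
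$$f_i(x,a)=\min\{h(a):\ h\in\mathcal H_i(x,\operatorname{rk}(a))\}.$$
*It is* rank-free *if these sets do not depend on $\pi$.*

The main case is a smooth criterion, where each solution has one branch, namely $f_i(x,\cdot)$. Minima allow for costs with recourse. Dependence on the ranking allows for bottleneck and ordered criteria.

We also admit errors in the evaluation of the branches. An *$\varepsilon$-perturbation* consists of a matrix $B$ with $\|B-A\|<\varepsilon$ and functions $\omega_i:\mathcal H_i\to(-\varepsilon,\varepsilon)$. It replaces $f_i(x,A_i)$ by
$$\min\{h(B_i)+\omega_i(h):\ h\in\mathcal H_i(x,\operatorname{rk}(B_i))\}.$$
The *tolerance* $\rho(A)$ is the supremum of the numbers $\varepsilon\in[0,\frac12]$ such that no $\varepsilon$-perturbation changes the Pareto set. Taking $\omega_i=0$ gives
$$\rho(A)\le\min\{\rho_s(A),\rho_q(A)\}. \tag{1}$$

## 3. Sufficient conditions

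The gradient of a branch shows which elements are sensitive, and how strongly. Our regularity condition asks that two branches with nearly equal values differ noticeably in the sensitivity of at least one element.

**Definition 3** *The* separation *of a family $\mathcal H$ at $a\in Q$ is*
$$\operatorname{sep}(\mathcal H,a)=\min_{h,h'\in\mathcal H,\ h\ne h'}\ \max\big\{|h(a)-h'(a)|,\ \|\nabla h(a)-\nabla h'(a)\|\big\},$$
*or $+\infty$ if $|\mathcal H|=1$. The family is* $\sigma$-transversal *if $\operatorname{sep}(\mathcal H,a)\ge\sigma$ for all $a\in Q$.*

Throughout, $0<\sigma\le1$ and
$$K=\begin{cases}300\,m^2\phi/\sigma^2&\text{if the criteria built on branches are all rank-free,}\\ 300\,m^3\phi/\sigma^2&\text{otherwise.}\end{cases}$$

**Theorem 1** *Let $f_i$ be built on $\mathcal H_i$ for $i\in\mathbb N_n$, and let $A$ be $\phi$-smooth. Then for every $\varepsilon>0$*
$$\mathbf P\big(\rho(A)<\varepsilon\ \text{ and }\ \operatorname{sep}(\mathcal H_i,A_i)\ge\sigma\text{ for all }i\big)\le\frac{44\,nm}{\sigma}\,K^n\varepsilon .$$

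**Theorem 2** *Let $f_1$ be any criterion that is Borel measurable in its weights, let $f_i$ be built on $\mathcal H_i$ for $2\le i\le n$, and let $A$ be $\phi$-smooth. Let $\chi$ be the indicator of the event that $\operatorname{sep}(\mathcal H_i,A_i)\ge\sigma$ for all $i\ge2$. Then*
$$\mathbf E\big[\chi\,\nu(A)\big]\le3K^{n-1}.$$

All theorems and propositions are proved in the Appendix. For $\sigma$-transversal families, the two theorems and (1) give
$$\mathbf P\big(\min\{\rho_s(A),\rho_q(A)\}<\varepsilon\big)\le\frac{44\,nm}{\sigma}K^n\varepsilon,\qquad \mathbf E\,\nu(A)\le3K^{n-1}. \tag{2}$$
Thus, with probability at least $1-\gamma$, rounding the weights to $O(n\log(m\phi/\sigma)+\log(1/\gamma))$ binary digits leaves the whole Pareto set unchanged. For $n=1$, Theorem 1 is an isolation lemma for nonlinear criteria.

For rank-free criteria and constant $\sigma$, only the numerical constants in Theorem 2 can be improved.

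**Proposition 1** *Let $n\ge2$ and $1\le\phi\le2^{\lfloor m/2\rfloor}$. There are a $\phi$-smooth matrix $A$ and a problem whose criteria $f_2,\dots,f_n$ are rank-free and built on a $1$-transversal family, such that $\mathbf E\,\nu(A)\ge(m^2\phi/72)^{n-1}$.*

We turn to particular criteria. Corollaries 1 and 6 of Kuzmin et al. (2017) treat criteria for which the sensitive elements of a solution are exactly its members. Here is a quantitative counterpart.

**Corollary 1** *Let $\mathcal X$ consist of subsets of $\mathbb N_m$, and let $A$ be $\phi$-smooth. Suppose that each $f_i(x,\cdot)$ is a branch that depends only on the weights $a_j$ with $j\in x$, and that $|\partial_jf_i(x,a)|\ge\sigma$ for $j\in x$ and $a\in Q$. Then* (2) *holds with $K=300m^2\phi/\sigma^2$.*

To see this, take an element $j$ that lies in exactly one of two given solutions. The two derivatives with respect to $a_j$ differ by at least $\sigma$.

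The functions attached to different solutions may be quite unrelated. An example is the cost with interactions
$$\sum_{j\in x}a_j+\sum_{j,k\in x}c_{jk}(x)\,a_ja_k,\qquad 0\le c_{jk}(x)\le1,$$
which satisfies the hypothesis with $\sigma=1/(4m)$ after division by $4m$.

**Corollary 2** *Let $C\subseteq[-1,1]$ be a set whose points are at least $\sigma$ apart, and let $A$ be $\phi$-smooth. Suppose that each criterion either satisfies the hypothesis of Corollary 1 or has the form*
$$f_i(x,a)=\sum_{j=1}^m c_{ij}(x,\operatorname{rk}(a))\,a_j$$
*with coefficients in $C$. Then* (2) *holds with $K=300m^3\phi/\sigma^2$.*

Indeed, the linear forms with coefficients in $C$ make up a $\sigma$-transversal family.

Up to scaling, this covers the sum, the maximum, the minimum, the $k$-th largest and $k$-th smallest weight, $\lambda\max+\mu\min$, and ordered weighted sums with bounded integer coefficients of either sign. The criterion $(\sum_{j\in x}w_j^p)^{1/p}$, with $p>0$ and weights $w_j=1+a_j\in[1,2]$, falls under Corollary 1 after being raised to the power $p$ and scaled. These operations do not change the Pareto set. So for any mixture of these criteria, with $n,p,\lambda,\mu$ fixed, the probability that one of the radii is below $\varepsilon$ is $O(m^{3n+1}\phi^n\varepsilon)$.

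Theorems 1 and 2 need separation only at the realized weights. They therefore also apply to criteria that are not monotone and whose branches do touch somewhere.

**Corollary 3** *Let $\mathcal X$ consist of $k$-element subsets of $\mathbb N_m$, $k\ge2$, and let $A$ be $\phi$-smooth. Suppose that the functions $f_i(x,a)=F_i((a_j)_{j\in x})$ are branches. Suppose also that each $F_i$ is symmetric and that its second derivatives along $\mathbf e_1$ and along $\mathbf e_1-\mathbf e_2$ are at least $c>0$ on $[0,1]^k$. For $0<\gamma<\frac13$ put $\sigma=c\gamma/(4nm^2\phi)$. Then, with probability at least $1-3\gamma$,*
$$\rho(A)\ge\frac{\gamma\sigma}{44\,nmK^n}\qquad\text{and}\qquad\nu(A)\le\frac{3K^{n-1}}{\gamma}.$$

To verify this, let $\Delta=\min_{j\ne l}|a_j-a_l|$ and $g=f_i(x,\cdot)-f_i(y,\cdot)$ with $x\neq y$.

Suppose that $x\setminus y$ contains two elements $j$ and $l$. By symmetry, $\partial_jg-\partial_lg$ vanishes when $a_j$ and $a_l$ are replaced by their mean. Integrating along $\mathbf e_j-\mathbf e_l$ gives $|\partial_jg(a)-\partial_lg(a)|\ge c\Delta/2$.

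Otherwise $x\setminus y=\{j\}$ and $y\setminus x=\{l\}$. Then
$$|\partial_jg(a)+\partial_lg(a)|=|\partial_1F_i(a_j,a_{x\cap y})-\partial_1F_i(a_l,a_{x\cap y})|\ge c\Delta .$$

Hence the separation at $a$ is at least $c\Delta/4$. Since $\mathbf P(\Delta<s)\le m^2\phi s$, all $n$ separations are at least $\sigma$ with probability at least $1-\gamma$. It remains to apply Theorems 1 and 2 and Markov's inequality.

An example is the variance criterion $F_i(u)=\frac14\sum_j(u_j-\bar u)^2$, where $\bar u$ is the mean. It satisfies the hypothesis with $c=\frac14$. Thus multicriteria minimum-variance spanning tree, assignment and travelling salesman problems are covered.

## 4. Necessary conditions

Transversality is exactly the regularity that an unconditional polynomial estimate of the above form requires. In the next theorem, $L$ denotes a polynomial with $L(m)\ge1$, which may differ between the statements.

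**Theorem 3** *For each $m\ge2$, let $\mathcal H^m$ be a finite family of branches in $m$ variables. The following are equivalent.*

(i) *There is $L$ such that every $\mathcal H^m$ is $1/L(m)$-transversal.*

(ii) *There is $L$ such that*
$$\mathbf P(\rho(A)<\varepsilon)\le(L(m)\phi)^n\varepsilon$$
*for all $m,n,\phi$ and $\varepsilon>0$, all problems with $n$ criteria built on $\mathcal H^m$, and all $\phi$-smooth $A$.*

(iii) *There are $L$ and $\theta<2$ such that*
$$\mathbf P\Big(|h(a)-h'(a)|\le\frac1{L(m)\phi^\theta}\Big)\le\frac12$$
*for all $m$ and $\phi$, all distinct $h,h'\in\mathcal H^m$, and all $\phi$-smooth rows $a$.*

Statement (iii) concerns only the median gap between two fixed solutions under one criterion. It nevertheless controls all feasible sets, although there may be far too many pairs for a union bound.

The theorem is about the tolerance, and it would be false with the radii in its place. Multiplying all branches by a tiny constant destroys (i) but does not change the radii.

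For symmetric criteria the condition reduces to the sensitivity of a single element.

**Corollary 4** *Suppose that $\mathcal H^m$ consists of the branches $F_m((a_j)_{j\in x})$ for all $x\subseteq\mathbb N_m$ of size $k=k(m)<m$, where $F_m$ is symmetric and nonconstant. Then* (ii) *holds if and only if $\min_{[0,1]^k}|\partial_1F_m|$ is bounded below by an inverse polynomial in $m$.*

In fact, this minimum equals the least separation of $\mathcal H^m$ on $Q$. One inequality follows as in Corollary 1. For the other, take $x=\{1,\dots,k\}$, $y=\{2,\dots,k+1\}$ and $a_{k+1}=a_1$. The two values coincide, and the gradients differ only in coordinates $1$ and $k+1$, by $\pm\partial_1F_m(a_1,\dots,a_k)$.

The classical number balancing problem marks the limits of these results.

**Proposition 2** *Let $m\ge5$ and $n=1$. Let $\mathcal X$ consist of the nonzero vectors in $\{-1,0,1\}^m$ whose first nonzero entry is $1$, and let $f_1(x,a)=(a\cdot x)^2/(3m)$. These functions are branches, and they satisfy the inequality in* (iii) *with $\theta=2$ and $L(m)=192m$. Yet for almost every $a\in Q$,*
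$$0<\rho_s(a),\ \rho_q(a)\le\frac{3m}{2^m-1}.$$

So the threshold $\theta<2$ in Theorem 3 is exact. Moreover, the criterion $\max\{a\cdot x,-a\cdot x\}$ has the same optimal solutions, and its branches form a $1$-transversal family. Hence the minimum in Definition 2 cannot be replaced by a maximum, even of two branches.

## 5. Conclusion

For criteria built on smooth branches, the smoothed stability of the Pareto set is governed by a comparison of two branches at a time. If branches with close values have different gradients, then for a fixed number of criteria the Pareto set typically withstands inverse polynomial errors and the front is small, on every feasible set. When errors in the values are included, the condition is also necessary, in the sense of Theorem 3.

Two questions remain open here. Our proofs use unimodality, and we do not know whether Theorems 1 and 2 hold for all bounded densities. We also do not claim that the power of $m$ in Theorem 1, or the extra factor $m$ for criteria that depend on the ranking, is best possible.

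## 6. Appendix

Theorems 1 and 2 rest on five lemmas. The first reduces the problem to tuples of branches. The next three bound the expected number of nearly efficient tuples. The fifth shows that few of these are on the verge of changing their status.

In the rank-free case, put $r=m$, let $\Pi$ be a one-element set, and regard $\operatorname{rk}$ as the constant map to $\Pi$. Otherwise, put $r=m^2$ and let $\Pi$ be the set of permutations of $\mathbb N_m$. Define
$$t=\frac1{6r\phi},\qquad\tau=\frac{t\sigma^2}{6}.$$
Then
$$t\le\frac1{6m}\le\frac1{12},\qquad\tau<t,\qquad\tau\le\frac\sigma{72},\qquad\frac m\tau=0.12\,K. \tag{3}$$
Let
$$U_i=\{a\in Q:\operatorname{sep}(\mathcal H_i,a)\ge\sigma\},\qquad V_i=\{a\in Q:\operatorname{sep}(\mathcal H_i,a)\ge0.9\,\sigma\},$$
and put $U=\prod_iU_i$ and $V=\prod_iV_i$.

For $\pi=(\pi_1,\dots,\pi_n)\in\Pi^n$, let
$$\mathcal T_\pi(x)=\prod_{i=1}^n\mathcal H_i(x,\pi_i),\qquad\mathcal T_\pi=\bigcup_{x\in\mathcal X}\mathcal T_\pi(x).$$
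For $s\in\mathbb R^n$ and any $A\in Q^n$, whatever its ranking, define
$$Z_\pi(s,A)=\Big\{\xi\in\mathcal T_\pi:\ \forall\eta\in\mathcal T_\pi\setminus\{\xi\}\ \ \exists i\in\mathbb N_n\ \ \big(\eta_i\ne\xi_i\ \wedge\ \eta_i(A_i)-\xi_i(A_i)>s_i\big)\Big\}.$$
This set shrinks as $s$ grows. We write $\mathbf 1=(1,\dots,1)$ and $\operatorname{rk}(A)=(\operatorname{rk}(A_i))_{i\in\mathbb N_n}$.

**Lemma 1** *Fix $\pi\in\Pi^n$ and functions $w_i:\mathcal H_i\to\mathbb R$. Give each tuple $\xi\in\mathcal T_\pi$ the vector $w(\xi)=(w_i(\xi_i))_i$, and give each solution $x$ the coordinatewise minimum $v(x)$ of $w$ over $\mathcal T_\pi(x)$. Let $Y$ be the set of nondominated tuples.*

(a) *A solution $x$ is efficient for $v$ if and only if $\mathcal T_\pi(x)\cap Y\neq\emptyset$. In that case $v(x)\in w(Y)$.*

(b) *If $|w_i(h)-h(A_i)|<\delta/2$ for all $i$ and $h\in\mathcal H_i$, then $Z_\pi(\delta\mathbf 1,A)\subseteq Y\subseteq Z_\pi(-\delta\mathbf 1,A)$.*

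PROOF. (a) Since $\mathcal T_\pi(x)$ is a product, it contains a tuple $\xi^x$ with $w(\xi^x)=v(x)$. If a tuple in $\mathcal T_\pi(y)$ dominates $\xi^x$, then $y$ dominates $x$. So $\xi^x\in Y$ whenever $x$ is efficient. Conversely, if $y$ dominates $x$, then $\xi^y$ dominates every tuple in $\mathcal T_\pi(x)$.

(b) If $\xi\in Z_\pi(\delta\mathbf 1,A)$, every other tuple is strictly worse than $\xi$ in some coordinate of $w$, so $\xi\in Y$.

Now let $\xi\in Y$ and $\eta\ne\xi$. Either $w_i(\eta_i)>w_i(\xi_i)$ for some $i$, or $w(\eta)=w(\xi)$. In both cases there is an $i$ with $\eta_i\ne\xi_i$ and $w_i(\eta_i)\ge w_i(\xi_i)$. For this $i$ we have $\eta_i(A_i)-\xi_i(A_i)>-\delta$. □

For a bounded function $q\ge0$ on a Euclidean space and $s>0$, put
$$q^{[s]}(b)=\sup\{q(a):\ \|a-b\|<s\}.$$
This function is lower semicontinuous and at least $q$. Let $p_i$ be the density of $A_i$, extended by zero to $\mathbb R^m$. For $\alpha\in\Pi$, let $p_{i,\alpha}$ equal $p_i$ where $\operatorname{rk}=\alpha$, and zero elsewhere.

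**Lemma 2** *For every $i$, we have $\sum_{\alpha\in\Pi}\int_{\mathbb R^m}p_{i,\alpha}^{[2t]}\le2$.*

PROOF. Let $q$ be the density of one entry. The set $\{q>c\}$ is an interval for $0<c<\phi$ and is empty for $c\geq\phi$. Passing to $q^{[s]}$ lengthens each nonempty interval by $2s$. Integrating over $c$ gives $\int q^{[s]}\le1+2\phi s$, and hence
$$\int p_i^{[s]}\le(1+2\phi s)^m. \tag{4}$$
In the rank-free case, $s=2t$ gives the bound $(1+\frac2{3m})^m<2$.

In the other case, let $s=2t$, fix $\alpha$, and define $v\in\mathbb R^m$ by $v_j=s(2\alpha(j)-m-1)$. Suppose that $p_{i,\alpha}^{[s]}(b)>0$. Then $\|a-b\|<s$ for some $a$ with ranking $\alpha$. Whenever $\alpha(j)<\alpha(k)$, we get
$$(b+v)_k-(b+v)_j>(a_k-a_j-2s)+2s\ge0,$$
so $\operatorname{rk}(b+v)=\alpha$. Since $\|v\|=(m-1)s$, we also have $p_{i,\alpha}^{[s]}(b)\le p_i^{[ms]}(b+v)$. Therefore
$$\int p_{i,\alpha}^{[s]}\le\int_{\{\operatorname{rk}=\alpha\}}p_i^{[ms]}.$$
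Summing over $\alpha$ and using (4) gives $(1+4m\phi t)^m=(1+\frac2{3m})^m<2$. □

For a branch $h$, define
$$T_h(a)=a-t\nabla h(a),\qquad\widetilde h(b)=\max_{u\in D}\Big\{h(u)-\frac{|u-b|_2^2}{2t}\Big\}\quad(b\in\mathbb R^m).$$
The next lemma is the central step. If $h$ is almost as good as a competitor at $a$, then $\widetilde h$ is better than the transformed competitor at $T_h(a)$ by a definite margin. The point $T_h(a)$ is the same for all competitors.

**Lemma 3** *Let $h\in\mathcal H_i$.*

(a) *The map $T_h$ is injective on $D$, its Jacobian determinant is at least $5/6$, and $\|T_h(a)-a\|\le t$.*

(b) *If $a\in Q$, then $\widetilde h(T_h(a))\in[-m-1,m]$.*

(c) *If $a\in V_i$, $h'\in\mathcal H_i\setminus\{h\}$ and $h'(a)-h(a)>-\tau$, then $\widetilde{h'}(T_h(a))-\widetilde h(T_h(a))>\tau$.*

PROOF. (a) The bound on the Hessian gives $|T_h(a)-T_h(a')|_2\ge(1-t)|a-a'|_2$. It also shows that the determinant is at least $(1-t)^m\ge1-mt\ge5/6$. The last claim follows from $\|\nabla h\|\le1$.

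(b) Put $b=T_h(a)$. The function $u\mapsto h(u)-|u-b|_2^2/(2t)$ is concave on $D$, and its gradient vanishes at $a$. Hence
$$\widetilde h(b)=h(a)-\frac{|a-b|_2^2}{2t}=h(a)-\frac t2|\nabla h(a)|_2^2. \tag{5}$$
Here $|h(a)|\le m$, and the subtracted term is at most $tm/2<1$.

(c) Put $g=h'-h$ and $\psi(u)=h'(u)-|u-b|_2^2/(2t)$. By (5), $\psi(a)=\widetilde h(b)+g(a)$. Also $\nabla\psi(a)=\nabla g(a)$.

Let $c=\partial_jg(a)$ be a partial derivative of largest modulus. Since $|c|\le2$, the point $u=a+tc\,\mathbf e_j$ lies in $D$. As $\partial_j^2\psi\ge-1-1/t$, Taylor's formula gives
$$\psi(u)\ge\psi(a)+tc^2-\frac12\Big(1+\frac1t\Big)t^2c^2=\psi(a)+\frac{t(1-t)}2c^2 .$$
Since $\widetilde{h'}(b)\ge\psi(u)$, it follows that
$$\widetilde{h'}(b)-\widetilde h(b)\ge g(a)+\tfrac{11}{24}\,tc^2 .$$
If $|c|\ge0.9\sigma$, the last term is at least $t\sigma^2/3=2\tau$, and the claim follows. Otherwise $a\in V_i$ forces $|g(a)|\ge0.9\sigma>\tau$. Together with $g(a)>-\tau$, this gives $g(a)>\tau$. □

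**Lemma 4** *We have*
$$M:=\sum_{\pi\in\Pi^n}\int_V|Z_\pi(-\tau\mathbf 1,A)|\prod_{i=1}^np_{i,\pi_i}^{[t]}(A_i)\,dA\ \le\ 3K^{n-1}.$$
*This remains true if the members of $\mathcal H_1$ are not required to satisfy $|h|\le m$.*

PROOF. Fix $\pi$. For $\xi\in\mathcal T_\pi$, let
$$W_\xi=\{A\in V:\ \xi\in Z_\pi(-\tau\mathbf 1,A)\},$$
and let $W'_\xi$ be the image of $W_\xi$ under the map $A\mapsto(T_{\xi_1}(A_1),\dots,T_{\xi_n}(A_n))$. By Lemma 3(a), we have $q^{[t]}(a)\le q^{[2t]}(T_h(a))$ for any $q$, and a change of variables gives
$$\int_{W_\xi}\prod_ip_{i,\pi_i}^{[t]}(A_i)\,dA\le\Big(\frac65\Big)^n\int_{W'_\xi}\prod_ip_{i,\pi_i}^{[2t]}(B_i)\,dB. \tag{6}$$

We claim that each matrix $B$ lies in at most $(3m/\tau)^{n-1}$ of the sets $W'_\xi$. Suppose that $B\in W'_\xi\cap W'_\eta$ with $\xi\ne\eta$. Apply the definition of $Z_\pi$ and Lemma 3(c) at the preimage of $B$ in $W_\xi$, and again at its preimage in $W_\eta$. This yields indices $i$ and $k$ with
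$$\widetilde{\eta_i}(B_i)-\widetilde{\xi_i}(B_i)>\tau,\qquad\widetilde{\xi_k}(B_k)-\widetilde{\eta_k}(B_k)>\tau .$$
These indices differ. For $n=1$ that is impossible, which proves the claim. For $n\ge2$, one of them is at least $2$. So the vectors $(\widetilde{\xi_2}(B_2),\dots,\widetilde{\xi_n}(B_n))$, taken over all $\xi$ with $B\in W'_\xi$, are more than $\tau$ apart in the Chebyshev norm. By Lemma 3(b) they lie in $[-m-1,m]^{n-1}$. This cube is covered by $\lceil(2m+1)/\tau\rceil^{n-1}\le(3m/\tau)^{n-1}$ cubes of side $\tau$, and the claim follows.

Now sum (6) over $\xi$ and then over $\pi$. By the claim, Lemma 2 and (3),
$$M\le\Big(\frac{3m}\tau\Big)^{n-1}\Big(\frac65\Big)^n2^n=2.4\,(0.864\,K)^{n-1}\le3K^{n-1}.$$
The bound $|h|\le m$ entered only through the range in Lemma 3(b), which was not needed for $i=1$. □

**Lemma 5** *Let $h\in\mathcal H_i$ and $\emptyset\ne\mathcal R\subseteq\mathcal H_i\setminus\{h\}$, and put $G=\min_{h'\in\mathcal R}(h'-h)$. For $0<\delta\le\tau/4$ and any bounded Borel function $q\ge0$,*
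$$\int_{U_i\cap\{|G|\le\delta\}}q\ \le\ \frac{40\,m\delta}{\sigma\tau}\int_{V_i\cap\{G>-\tau\}}q^{[t]} .$$

PROOF. Put $S=U_i\cap\{|G|\le\delta\}$. At a point $a\in S$, any difference $g=h'-h$ that attains the minimum satisfies $|g(a)|\le\delta<\sigma$, and therefore $\|\nabla g(a)\|\ge\sigma$. Thus $S$ is the union of the $2m$ closed sets $S_j^\pm$, consisting of those $a\in S$ at which some minimizing $g$ has $\pm\partial_jg(a)\ge\sigma$.

Fix $j$ and all coordinates other than the $j$-th. Divide the resulting segment of $Q$ into closed intervals of length $\ell=1/\lceil4/\tau\rceil\in[\tau/5,\tau/4]$. Let $J$ be one of them, and regard all functions as functions of the $j$-th coordinate.

Let $u<v$ belong to $S_j^+\cap J$, and let $g$ be minimizing at $v$ with $g'(v)\ge\sigma$. Since $|g''|\le2$ and $v-u\le\sigma/2$,
$$-\delta\le G(u)\le g(u)\le g(v)-\sigma(v-u)+(v-u)^2\le\delta-\frac\sigma2(v-u).$$
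So $S_j^+\cap J$ has diameter at most $4\delta/\sigma$. The same holds for $S_j^-\cap J$, by expanding at $u$ instead.

Suppose that $J$ meets $S$. Both $G$ and $\operatorname{sep}(\mathcal H_i,\cdot)$ vary by at most $2\ell\le\tau/2$ on $J$. By (3), it follows that $J\subseteq V_i\cap\{G>-\tau\}$. Since $\ell<t$, we also have $q^{[t]}\ge\sup_Jq$ throughout $J$. Hence, for either sign,
$$\int_{S_j^\pm\cap J}q\le\frac{4\delta}\sigma\sup_Jq\le\frac{20\,\delta}{\sigma\tau}\int_{J\cap V_i\cap\{G>-\tau\}}q^{[t]} .$$
Intervals that miss $S$ contribute nothing. Sum over $J$, integrate over the other coordinates, and add the resulting $2m$ inequalities. □

PROOF OF THEOREM 1. Put $\delta=3m\varepsilon$. If $\delta>\tau/4$, then $\varepsilon>1/(1.44K)$ by (3), and the asserted bound exceeds $1$. So assume that $\delta\le\tau/4$.

Consider two conditions on $A$.

(A) Any two entries in the same row differ by at least $2\varepsilon$.

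(B) $Z_\pi(-\delta\mathbf 1,A)=Z_\pi(\delta\mathbf 1,A)$ for $\pi=\operatorname{rk}(A)$.

Under (A), no $\varepsilon$-perturbation changes the rankings. Any $\varepsilon$-perturbation changes the value of each branch by less than $(m+1)\varepsilon\le\delta/2$. If (B) holds too, Lemma 1(b) shows that the set of nondominated tuples is the same for all $\varepsilon$-perturbations, including the trivial one. By Lemma 1(a), so is the Pareto set. Thus (A) and (B) imply $\rho(A)\ge\varepsilon$.

Condition (A) fails with probability at most $n\binom m2\cdot4\phi\varepsilon\le2nm^2\phi\varepsilon$.

To treat (B), let $s^k\in\mathbb R^n$ have its first $k$ coordinates equal to $\delta$ and the others equal to $-\delta$, for $0\le k\le n$. The probability that $A\in U$ and (B) fails is at most
$$\sum_{k=1}^n\ \sum_{\pi\in\Pi^n}\int_U\big|Z_\pi(s^{k-1},A)\setminus Z_\pi(s^k,A)\big|\prod_ip_{i,\pi_i}(A_i)\,dA. \tag{7}$$

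Fix $k$, $\pi$, a tuple $\xi\in\mathcal T_\pi$, and all rows except $A_k$. Let $R$ be the set of tuples $\eta\in\mathcal T_\pi\setminus\{\xi\}$ for which no index $i\ne k$ satisfies both $\eta_i\ne\xi_i$ and $\eta_i(A_i)-\xi_i(A_i)>s_i^k$. This set does not depend on $A_k$. There are three cases.

Case 1: $R=\emptyset$. Then $\xi$ belongs to both $Z_\pi(s^{k-1},A)$ and $Z_\pi(s^k,A)$, for every $A_k$.

Case 2: some $\eta\in R$ has $\eta_k=\xi_k$. Then $\xi$ belongs to neither set, for every $A_k$.

Case 3: neither of the above. Put $G=\min_{\eta\in R}(\eta_k-\xi_k)$. The tuple $\xi$ belongs to the difference of the two sets only if $|G(A_k)|\le\delta$. Moreover, $G(A_k)>-\tau$ implies $\xi\in Z_\pi(-\tau\mathbf 1,A)$, since all coordinates of $s^k$ exceed $-\tau$.

Applying Lemma 5 in Case 3, we obtain in every case
$$\int_{\{A_k\in U_k:\ \xi\in Z_\pi(s^{k-1},A)\setminus Z_\pi(s^k,A)\}}p_{k,\pi_k}\ \le\ \frac{40\,m\delta}{\sigma\tau}\int_{\{A_k\in V_k:\ \xi\in Z_\pi(-\tau\mathbf 1,A)\}}p_{k,\pi_k}^{[t]} .$$
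Integrate over the other rows, using $U_i\subseteq V_i$ and $p_{i,\pi_i}\le p_{i,\pi_i}^{[t]}$, and sum over $\xi$, $\pi$ and $k$. By Lemma 4 and (3), the quantity (7) is at most
$$n\,\frac{40\,m\delta}{\sigma\tau}\,M\le\frac{43.2\,nm}{\sigma}K^n\varepsilon .$$
Adding $2nm^2\phi\varepsilon\le nK\varepsilon/150$ gives the stated bound. □

PROOF OF THEOREM 2. Condition on $A_1$, and replace the distinct values of $f_1(\cdot,A_1)$ by $1,2,\dots$ in increasing order. This does not change $\nu(A)$. Take these constants as the family $\mathcal H_1$. It is $1$-transversal, and its members meet every requirement on branches except possibly $|h|\le m$. The new first criterion is rank-free and ignores its row, so we may replace that row by an independent copy.

Apply Lemma 1 with $\pi=\operatorname{rk}(A)$, $w_i(h)=h(A_i)$ and $\delta=\tau$. It gives $\nu(A)\le|Z_{\operatorname{rk}(A)}(-\tau\mathbf 1,A)|$. Since $\chi=1$ implies $A\in V$, the conditional expectation of $\chi\,\nu(A)$ is at most $M$. Lemma 4 bounds $M$ by $3K^{n-1}$, whatever the value of the first row on which we conditioned. □

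PROOF OF THEOREM 3. (i) ⇒ (ii). Apply Theorem 1 with $\sigma=1/L(m)$, and use
$$44\,nm\,\sigma^{-1}K^n\le\big(88\cdot300\,m^4\sigma^{-3}\phi\big)^n .$$

(ii) ⇒ (iii). Take one criterion and two solutions, with branches $h$ and $h'$. Errors slightly larger than half the gap reverse the order of the two values, or break their tie. Hence $\rho(a)\le|h(a)-h'(a)|/2$, and (ii) gives
$$\mathbf P(|h(a)-h'(a)|\le\varepsilon)\le L(m)\phi\varepsilon .$$
Taking $\varepsilon=1/(2L(m)\phi)$ yields (iii) with $\theta=1$.

(iii) ⇒ (i). Put $s=(3mL(m))^{-2/(2-\theta)}$. Then $s\le1$, and $1/s$ is bounded by a polynomial in $m$. We show that $\mathcal H^m$ is $s$-transversal.

Suppose not. Then some difference $g=h-h'$ of distinct branches satisfies $|g(a^0)|<s$ and $\|\nabla g(a^0)\|<s$ at a point $a^0\in Q$. Let $a$ be uniform on an axis-parallel cube of side $\sqrt s$ that contains $a^0$ and lies in $Q$. This row is $\phi$-smooth with $\phi=s^{-1/2}$. By Taylor's formula, everywhere on the cube
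$$|g(a)|\le s+ms\sqrt s+|a-a^0|_2^2\le3ms=\frac1{L(m)\phi^\theta}.$$
The probability in (iii) is then $1$, a contradiction. □

PROOF OF PROPOSITION 1. We take shifted copies and products of the binary-order example of Beier and Vöcking (2004); see also Beier et al. (2007).

Let all weights be uniform on $[0,1/\phi]$, and let $q=\lfloor m/2\rfloor$. Choose distinct sets $y_l\subseteq\mathbb N_m\setminus\mathbb N_q$ for $0\le l<\lfloor\phi\rfloor$. Let $\mathcal H$ consist of the branches
$$h_{l,z}(a)=\frac{lm}\phi-m+\sum_{j\in y_l\cup z}a_j,\qquad z\subseteq\mathbb N_q .$$
Their gradients are distinct 0–1 vectors, so $\mathcal H$ is $1$-transversal. List them by decreasing $l$ and, for equal $l$, by decreasing $\sum_{j\in z}2^j$. Call a branch a *record* if its value is smaller than that of every earlier branch.

Almost surely, a larger $l$ gives a larger value. If $z'$ precedes $z$, the largest element $u$ of their symmetric difference lies in $z'$. For a given $u$, the lightest such $z'$ is $\{u\}\cup\{j\in z:j>u\}$. So $h_{l,z}$ is a record exactly when
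$$\sum_{j\in z,\ j<u}a_j<a_u\qquad\text{for all }u\in\mathbb N_q\setminus z .$$
This condition is invariant under scaling, so we may compute its probability with weights uniform on $[0,1]$.

For $z\ne\mathbb N_q$, let $k=\max(\mathbb N_q\setminus z)$, write $z\cap\mathbb N_k=\{j_1<\dots<j_s\}$, and put $j_{s+1}=k+1$. In the variables $v_i=1-a_{j_1}-\dots-a_{j_i}$, the probability is
$$\int_{1>v_1>\dots>v_s>0}\ \prod_{i=1}^sv_i^{\,j_{i+1}-j_i-1}\,dv=\prod_{i=1}^s\frac1{k+1-j_i}.$$
The sum over all $z$ with a given $k$ is
$$\prod_{j=1}^{k-1}\Big(1+\frac1{k+1-j}\Big)=\frac{k+1}2 .$$
Hence the expected number of records is at least $\lfloor\phi\rfloor q^2/4\ge m^2\phi/72$.

Let $\mathcal X$ consist of the tuples $x=(x_2,\dots,x_n)$ of members of $\mathcal H$. Put $f_i(x,a)=x_i(a)$ for $i\ge2$, and let $f_1(x)$ be the sum of the positions of the $x_i$ in the list. Suppose that each $x_i$ is a record for $A_i$. Any $y\ne x$ that is no worse than $x$ in $f_2,\dots,f_n$ has no component in an earlier position, so $f_1(y)>f_1(x)$. Such solutions $x$ are therefore efficient and have distinct vectors. Independence of the rows gives the stated bound. □

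PROOF OF PROPOSITION 2. On $D$ we have $|a\cdot x|\le3m/2$. The gradient of $f_1(x,\cdot)$ is $2(a\cdot x)x/(3m)$ and its Hessian is $2xx^\top/(3m)$, so these functions are branches.

For distinct $x,y\in\mathcal X$,
$$f_1(x,a)-f_1(y,a)=\frac{\big(a\cdot(x-y)\big)\big(a\cdot(x+y)\big)}{3m}.$$
Both $x-y$ and $x+y$ are nonzero integer vectors. For a $\phi$-smooth row, each factor in the numerator therefore has density at most $\phi$, and has modulus at most $1/(8\phi)$ with probability at most $1/4$. This proves the inequality in (iii) with $\theta=2$ and $L(m)=192m$.

The same factorization shows that for almost every $a\in Q$ the optimal solution $x$ is unique. By continuity, both radii are then positive.

Put $\beta=m/(2^m-1)$. For every $b\in Q$, two of the $2^m$ subset sums of $b$ differ by at most $\beta$. So every solution $y$ that is optimal at $b$ satisfies $|b\cdot y|\le\beta$. In particular, $|a\cdot x|\le\beta$.

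Choose $j$ with $x_j\ne0$. Since $3\beta\le1/2$, one of the points $b=a\pm3\beta\,\mathbf e_j$ lies in $Q$, and there $|b\cdot x|\ge2\beta$. At $b$, the solution $x$ is no longer optimal and some other solution is. Hence both radii are at most $3\beta$. □
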